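# A short proof of integrality for up-link node-connectivity augmentation of a rooted tree

Claude

*Autonomous unpublished manuscript*

***Abstract.*** *We consider the problem of making a rooted tree 2-connected by adding a cheapest set of links, when each link joins a node to one of its ancestors and has nonnegative cost. Azevedo and Wakabayashi gave a linear formulation for this problem and showed that its polyhedron is integral. We prove their theorem in a few lines from the definition of a vertex: read from the root down, each tight equation either contains a new variable or repeats an earlier equation. We also give a short, self-contained proof of their time bound $O(|V|+|L|\log|L|)$, where $V$ is the set of nodes and $L$ is the set of links.*

## 1. Introduction

The study of connectivity augmentation goes back to [Eswaran and Tarjan 1976]. In the problem NC-WTAP, the input is a tree $T=(V,E)$, a set $L\subseteq\binom V2\setminus E$ of *links* and costs $c\in\mathbb Q^L_{\ge0}$. The goal is a cheapest $F\subseteq L$ for which $T+F$ is 2-connected. This problem is NP-hard [Frederickson and Ja'Ja' 1981]. In **Up-link NC-WTAP**, the tree has a root $r$, and one end of each link is an ancestor of the other. For this case, [Azevedo and Wakabayashi] gave an integral linear formulation and an $O(|V|+|L|\log|L|)$ algorithm.

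For integrality, they refer to the proof of the edge-connectivity analogue in [Adjiashvili 2017]. That proof rests on two general theorems: the Ghouila-Houri criterion gives total unimodularity, and the Hoffman–Kruskal theorem then gives integrality. For the related approach through network matrices, see [Conforti et al. 2004]. Two more elementary methods also apply. The top-down coloring of [Iglesias and Ravi 2017] splits a multiple of a fractional solution into feasible link sets. The greedy method of [Hoffman et al. 1985] builds primal and dual solutions of equal value. Recently, [Taziki and Vakilian 2026] described an optimal dual solution of the edge version through differences of subtree optima.

Our proof, in Section 2, needs no total unimodularity, no duality and no decomposition. It does not construct a feasible link set at all. It only solves the tight equations in integers of arbitrary sign, by forward substitution. The property that makes this possible is an instance of the running intersection property of acyclic hypergraphs [Beeri et al. 1983].

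Section 3 recovers the time bound, and is not needed for integrality. It specializes the greedy method of [Hoffman et al. 1985], using meldable heaps with a common shift of the keys, as in [Tarjan 1977]. This avoids the Fibonacci heaps and the small-to-large transfers of the original algorithm. We claim no speed record: for the edge version, an almost linear algorithm appears in [Galluccio and Proietti 2003].

## 2. Integrality of the linear formulation for Up-link NC-WTAP

Let $(T,L,r,c)$ be an instance with $|V|\ge3$. Write $v^-$ for the parent of $v$, $\mathrm N^+(v)$ for its set of children, and $T_v$ for the subtree rooted at $v$. If $r$ has several children, it is a cut node of $T+L$ and there is no solution. So, as in [Azevedo and Wakabayashi], we take $r$ to have a single child $r^+$. Put $U:=V-\{r,r^+\}$.

For $v\in U$, let $L_v$ be the set of links that join $T_v$ to a proper ancestor of $v^-$. In cut notation, $L_v=\delta_L(T_v)-\delta_L(v^-)$. We say that these links *cover* $v$. If the tree path of a link $\ell$ is $p_0,p_1,\dots,p_k$, from its upper end to its lower end, then the set of nodes it covers is $Q_\ell:=\{p_2,\dots,p_k\}$. Thus:

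$$\text{the nodes covered by a link form a descending path in }T. \tag{1}$$

The graph $T+F$ is 2-connected if and only if $F$ covers every node of $U$. Indeed, $T-r$ is connected. For $w\ne r$, the components of $T-w$ are $T-T_w$ and the subtrees $T_v$ with $v\in\mathrm N^+(w)$. No link joins two of these subtrees, and the links joining $T_v$ to $T-T_w$ are exactly those of $L_v$.

Writing $x(S)$ for $\sum_{s\in S}x(s)$, the formulation of Azevedo and Wakabayashi is

$$\begin{aligned}\text{Minimize}\quad&\sum_{\ell\in L}c(\ell)x(\ell)&&\mathrm{LP}_{\mathrm{UNC}}(T,L,r,c)\\ \text{subject to}\quad&x(L_v)\ge1,\quad\text{for }v\in U,\\&x\ge0.\end{aligned}$$

Its polyhedron lies in the nonnegative orthant, so it is integral exactly when all its vertices are.

**Theorem 1** (Azevedo and Wakabayashi)**.** *The polyhedron of $\mathrm{LP}_{\mathrm{UNC}}(T,L,r,c)$ is integral for all instances of Up-link NC-WTAP.*

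*Proof.* Let $x$ be a vertex. After deleting the links with $x(\ell)=0$, we may assume that every entry of $x$ is positive. Call $v\in U$ *tight* if $x(L_v)=1$. Being a vertex, $x$ is the only solution $z\in\mathbb R^L$ of

$$z(L_v)=1\quad\text{for all tight }v. \tag{2}$$

So it suffices to solve (2) in integers, of any sign. We assign values to the links while going through the tight nodes $v$ in order of nondecreasing depth.

If some links of $L_v$ have no value yet, give them integer values that make $z(L_v)=1$.

Otherwise, each link of the nonempty set $L_v$ covers an earlier tight node, which by (1) is a proper ancestor of $v$. By (1) again, all these links cover the nearest tight proper ancestor $u$ of $v$. Hence $L_v\subseteq L_u$. Since $x$ is positive and $x(L_v)=1=x(L_u)$, we get $L_v=L_u$. So the equation of $v$ is the equation of $u$, which already holds.

Giving the value $0$ to any remaining links yields an integer solution of (2). ∎

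## 3. A greedy algorithm for Up-link NC-WTAP

As usual, each addition, subtraction or comparison of costs counts as one step.

**Theorem 2** (Azevedo and Wakabayashi)**.** *In $O(|V|+|L|\log|L|)$ time, one can find an optimal solution of an instance of Up-link NC-WTAP or report that it has none.*

*Proof.* The instance is feasible exactly when no $L_v$ is empty. We keep a price $y(v)$ for each $v\in U$, initially zero, and call $c(\ell)-y(Q_\ell)$ the *slack* of $\ell$. The algorithm makes two passes over $U$.

i) *Children before parents.* At $v$, report infeasibility if $L_v=\varnothing$. Otherwise, choose $\ell_v\in L_v$ of least slack and set $y(v)$ to this slack. Let $S_v$ be the node set of the path from $v$ down to the lower end of $\ell_v$.

ii) *Parents before children.* If $v$ is unmarked, add $\ell_v$ to the solution $F$ and mark the nodes of $S_v$.

**Optimality.** By the choice of $\ell_v$, no slack ever becomes negative, and so $y\ge0$. Hence every feasible $F^*$ satisfies

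$$c(F^*)\ge\sum_{\ell\in F^*}y(Q_\ell)\ge y(U).$$

Just after pass (i) treats $v$, the link $\ell_v$ has slack zero, and the treated nodes of $Q_{\ell_v}$ are those of $S_v$. Therefore $c(\ell_v)=y(S_v)$.

The paths marked in pass (ii) cover $U$, so $F$ is feasible. They are also disjoint. If $S_v$ met an earlier path $S_u$, then $u$ would be an ancestor of $v$ and $S_u$ would pass through $v$, so $v$ would already have been marked. Summing $c(\ell_v)=y(S_v)$ over these paths gives $c(F)\le y(U)$, so $F$ is optimal. Disjointness also shows that pass (ii) takes $O(|V|)$ time.

**Implementation.** Algorithm 1 performs pass (i) by handing heaps from children to parents. A link $\ell\in L_v$ enters a heap at its lower end, with key $c(\ell)$. It covers every node on its way up to $v$, so it is not deleted on the way, and the price of each node it passes is subtracted from its key. It therefore reaches $H_v$ with key equal to its slack. Hence, when the while loop ends, the minimum of $H_v$ is a valid choice of $\ell_v$, and $H_v$ is empty only if $L_v$ is. A link of $H_v$ lies in $L_v$ exactly when its upper end has depth at most $\mathrm{depth}(v)-2$, which is a constant-time test.

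We use a variant of the heaps of [Okasaki 2005]. A heap is a heap-ordered binary tree of any shape. Each element stores the size of its subtree and the difference between its key and its parent's key; the root stores its own key. Reading the minimum, shifting all keys, and detaching or attaching a subtree of the root take constant time.

Melding with an empty heap is trivial. To meld nonempty heaps $A$ and $B$, name them so that the root of $A$ has a least key. Detach the smaller of its two subtrees (possibly empty), meld it with $B$ recursively, and attach the result in its place. Each call at least halves the product of the two sizes, so a meld takes $O(\log|L|)$ time. To delete the minimum, remove the root and meld its two subtrees.

Each link is inserted once and deleted at most once. Each such event raises the number of nonempty heaps by at most one, and each meld of two nonempty heaps lowers it by one. So there are at most $2|L|$ such melds. All other work takes $O(|V|+|L|)$ time. ∎

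**Algorithm 1:** Greedy algorithm for Up-link NC-WTAP

```
Input:  an instance (T, L, r, c).
Output: an optimal set of links, or "infeasible".

for v in U, children before parents do
    H_v ← meld of the heaps H_u, u in N⁺(v)      (empty if v is a leaf)
    insert in H_v each link ℓ with lower end v, with key c(ℓ)
    while H_v is nonempty and its minimum is not in L_v do
        delete the minimum of H_v
    if H_v is empty then return "infeasible"
    ℓ_v ← the minimum of H_v;   y(v) ← its key
    subtract y(v) from all keys of H_v
F ← ∅
for v in U, parents before children do
    if v is unmarked then add ℓ_v to F and mark the nodes of S_v
return F
```

## 4. Conclusion

The proof of Theorem 1 uses only property (1) and the fact that all right-hand sides equal one. It therefore applies unchanged to the cut formulation of up-link edge-connectivity augmentation, once each tree edge is identified with its lower end. Total unimodularity also handles unequal integer demands, which are not part of Theorem 1 and which our argument does not address. We leave open the question of Azevedo and Wakabayashi on a linear-time algorithm.

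## References

Adjiashvili, D. (2017). Beating approximation factor two for weighted tree augmentation with bounded costs. In *Proceedings of SODA 2017*, pages 2384–2399. See also Lemma 3 and Appendix B.1 of arXiv:1607.03791.

Azevedo, G. M. de and Wakabayashi, Y. An efficient algorithm to add up-links to a rooted tree to obtain a minimum cost 2-connected graph. Universidade de São Paulo.

Beeri, C., Fagin, R., Maier, D., and Yannakakis, M. (1983). On the desirability of acyclic database schemes. *J. ACM*, 30(3):479–513.

Conforti, M., Galluccio, A., and Proietti, G. (2004). Edge-connectivity augmentation and network matrices. In *Proceedings of WG 2004*. Springer.

Eswaran, K. P. and Tarjan, R. E. (1976). Augmentation problems. *SIAM J. Comput.*, 5(4):653–665.

Frederickson, G. N. and Ja'Ja', J. (1981). Approximation algorithms for several graph augmentation problems. *SIAM J. Comput.*, 10(2):270–283.

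Galluccio, A. and Proietti, G. (2003). Polynomial time algorithms for 2-edge-connectivity augmentation problems. *Algorithmica*, 36(4):361–374.

Hoffman, A. J., Kolen, A. W. J., and Sakarovitch, M. (1985). Totally-balanced and greedy matrices. *SIAM J. Algebraic Discrete Methods*, 6(4):721–730.

Iglesias, J. and Ravi, R. (2017). Coloring down: 3/2-approximation for special cases of the weighted tree augmentation problem. arXiv:1707.05240.

Okasaki, C. (2005). Alternatives to two classic data structures. In *Proceedings of SIGCSE 2005*, pages 162–165.

Tarjan, R. E. (1977). Finding optimum branchings. *Networks*, 7(1):25–35.

Taziki, M. and Vakilian, A. (2026). Approximation algorithms for multi-criteria network design problems. arXiv:2611.04742.
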